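\documentclass{llncs}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb}

\newcommand\T{\mathcal T}
\newcommand\TX{\mathcal T_{\mathsf{xor}}}
\newcommand\TD{\mathcal T_{\mathsf{dist}}}
\newcommand\A{\mathfrak A}
\newcommand\B{\mathfrak B}
\newcommand\M{\mathfrak M}
\newcommand\Y{\mathfrak Y}
\newcommand\FF{\mathbb F_2}
\newcommand\QQ{\mathbb Q}
\newcommand\ZZ{\mathbb Z}
\newcommand\cl{\mathrm{cl}}
\newcommand\aall[1]{\forall^{#1}}

\begin{document}

\title{Axioms with triggers versus background reasoners
in proof search modulo theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Proof search modulo a theory closes branches by calling a background
reasoner. SMT-solvers offer an alternative: the theory is described by
finitely many axioms with \emph{triggers}, which a generic engine
instantiates. This paper compares the two mechanisms on ground problems
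over finite signatures. The axioms may use auxiliary sorts and symbols.
The engine splits on all atoms over known terms, and checks the instances
over those terms before creating a new one. Cost is the worst-case number
of terms on a branch; the number of branches is not counted. In this model,
triggers decide every theory with a decidable ground problem, and they
decide linear rational arithmetic at polynomial cost. However, there is an
equational theory whose ground problem is in polynomial time, namely
exclusive-or with distributive operators, that no finite set of axioms with
triggers decides at polynomial cost. This separation needs no
complexity-theoretic assumption. It holds for every order of instantiation,
even if Gaussian elimination is built into the engine.
\end{abstract}

\section{Introduction}

Automated reasoning modulo a theory is usually divided between a generic
\emph{foreground reasoner} and a theory-specific \emph{background
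reasoner}. This organisation goes back to Stickel~\cite{Stickel} and
underlies SMT-solving~\cite{NOT}. Rouhling, Farooque, Graham-Lengrand,
Mahboubi and Notin~\cite{RFGMN} axiomatised what a background reasoner must
supply when formulae have quantifiers. Their calculi rest on a \emph{ground
validity predicate}, and any decision procedure for it yields an instance
of their framework. In their conclusion, they contrast reasoners such as
the simplex algorithm with rewrite systems that see one literal at a time,
and they express the hope of accounting for \emph{triggers} as well.

Dross et al.~\cite{DCKP12,DCKP16} proposed triggers as a way of doing
without a dedicated reasoner. The user writes finitely many axioms, each
with a pattern that says when to instantiate it. If instantiation
terminates and is complete, it decides the ground validity predicate, and
so it acts as a background reasoner. Our subject is the converse question:
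\emph{what can a background reasoner do that triggers cannot?}

We answer it for finite signatures, allowing auxiliary sorts and symbols in
the axioms. Our engine decides all atoms over known terms, including
equalities, and checks the instances over those terms before it creates
another term. The \emph{cost} of a set of axioms is the largest number of
terms on a branch, as a function of the size of the input. Case splitting
is free, so polynomial cost does not mean polynomial time.
\begin{enumerate}
\item Triggers decide a theory if and only if its ground problem is
  decidable (Theorem~\ref{th:univ}).
\item One finite set of axioms decides linear rational arithmetic at
  polynomial cost, without any built-in arithmetic and without ever
  creating a new arithmetic term (Theorem~\ref{th:lra}).
\item Add to the theory of exclusive-or the single axiom
  $o\cdot(a+b)=o\cdot a+o\cdot b$. The ground problem of this theory is in
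  polynomial time, but every finite set of axioms with triggers that
  decides it has superpolynomial cost. Neither a good order of
  instantiation nor a built-in reasoner for exclusive-or helps
  (Theorem~\ref{th:sep}).
\end{enumerate}
The first result adapts a known technique. The third is the main one: a
polynomial-time background reasoner may have no counterpart of polynomial
cost, however inventive the axioms are.

Sect.~\ref{sec:model} presents the engine and our examples.
Sect.~\ref{sec:prog} introduces a notation for programming with triggers
and derives the first result. Sect.~\ref{sec:lra} treats linear arithmetic.
Sect.~\ref{sec:sep} establishes the separation, using idempotent
ultrafilters. Sect.~\ref{sec:related} discusses related works and the limits
of our results. The longer proofs are in Appendix~\ref{app}.

\section{Ground instantiation and examples}\label{sec:model}

We work in many-sorted first-order logic with equality. All signatures are
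finite. Let $\T$ be a theory of signature $\Sigma$. An \emph{input} is a
finite set of $\Sigma$-literals whose variables are treated as
eigenvariables. The \emph{ground problem} of $\T$ asks whether an input is
$\T$-satisfiable. Up to negating the literals, it is the complement of the
ground validity predicate of~\cite{RFGMN}.

The engine maintains a set of known terms, up to equality. As in the theory
of locality~\cite{Ganzinger,Sofronie}, we represent it by a partial
structure.

\begin{definition}[Partial structures]
A \emph{partial structure} has a possibly empty carrier for each sort, a
relation for each predicate symbol, and a partial function for each
function symbol. Its \emph{entries} are the equations $f(\bar a)=b$ that
hold in it. A term is \emph{known} under an assignment if its value is
defined. A \emph{substructure} consists of some elements, some entries
between them, and the induced relations.
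\end{definition}

\begin{definition}[Axioms with triggers]
An \emph{axiom} has the form $\forall\bar x\,[\tau]\,C$, where the
\emph{trigger} $\tau$ is a finite set of terms and literals and $C$ is
quantifier-free. A \emph{match} is an assignment of $\bar x$ under which all
terms occurring in $\tau$ are known and its literals are true.

Fix a finite set $W$ of axioms. A partial structure is \emph{consistent} if
$C$ is true under every match that makes all its terms known. An undefined
application $f(\bar a)$ is \emph{demanded} if, under some match, $C$ has a
subterm $f(\bar t)$ whose arguments are known and have values $\bar a$. A
consistent partial structure without demands is \emph{saturated}.
\end{definition}

\begin{definition}[Runs, presentations, cost]
Let $W$ be a finite set of axioms over an extension of $\Sigma$. A
\emph{run} from an input $G$ is a sequence
$\A_0\subseteq\A_1\subseteq\cdots$ of finite consistent partial structures,
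called \emph{states}, such that
\begin{itemize}
\item $G$ is true in $\A_0$ under some assignment, and $\A_0$ has only the
  elements and entries needed to evaluate the terms of $G$;
\item $\A_{i+1}$ defines one application demanded in $\A_i$. Its value is
  an old or a new element, and nothing else is added.
\end{itemize}
$W$ is a \emph{presentation} of $\T$ if there is no infinite run, and an
input is $\T$-satisfiable exactly when some run from it ends in a saturated
state.

The \emph{cost} of $W$ at $n$ is the largest number of elements in a state
of a run whose initial state has at most $n$ elements. The \emph{final
cost} is the same maximum over saturated states only.
\end{definition}

The number of instances in a state is polynomial in its number of elements.
Each step of a run involves two choices. Choosing the new value and the new
atoms is case splitting. Choosing the demand is the instantiation strategy,
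and it cannot reduce the final cost:

\begin{lemma}[Order of instantiation]\label{lem:cl}
Assume that there is no infinite run. Let $\A_0$ be an initial state inside
a saturated, possibly infinite, partial structure $\B$. However the demands
are chosen, the run can be continued inside $\B$. It ends in the least
saturated substructure of $\B$ that contains $\A_0$, denoted $\cl(\A_0)$.
\end{lemma}
\begin{proof}
Substructures of $\B$ are consistent. An application demanded in one of
them is defined in every saturated structure that contains it.\qed
\end{proof}

\begin{example}[Exclusive-or]\label{ex:xor}
Let $\TX$ be the theory of vector spaces over $\FF$, with symbols $0$ and
$+$. With an auxiliary predicate $L$, it has the presentation
\[
\begin{array}{ll}
\forall uv\,[u\neq v] & L(u,v,u)\leftrightarrow\neg L(u,v,v)\\
\forall uv\,[0] & \neg L(u,v,0)\\
\forall uvab\,[a+b]\quad &
  L(u,v,a+b)\leftrightarrow\neg\big(L(u,v,a)\leftrightarrow L(u,v,b)\big).
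\end{array}
\]
These axioms say that $L(u,v,\cdot)$ is a linear form separating $u$ from
$v$. Every vector space has such forms, and a state that has them embeds in
a power of $\FF$. Nothing is ever demanded, so Gaussian elimination has
been traded for case splitting.
\end{example}

\begin{example}[Distributive operators]\label{ex:dist}
Let $\TD$ extend $\TX$ with a sort of \emph{operators}, which act on
vectors, and with the axiom $o\cdot(a+b)=o\cdot a+o\cdot b$. A cautious
trigger for this axiom is $[a+b,\ o\cdot a,\ o\cdot b]$. Consider an input
that lists $2n$ basis vectors, the action on them of the adjacent
transpositions, and the sum of $n$ of the vectors. Instantiation creates all
$\binom{2n}{n}$ such sums. Sect.~\ref{sec:sep} shows that no other choice of
axioms brings the cost down to a polynomial.
\end{example}

\section{Programs}\label{sec:prog}

Our positive results are easier to describe by rules than by axioms.

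\begin{definition}[Programs]
A \emph{program} over $\Sigma$ has new \emph{data sorts}, generated by free
constructors whose arguments may have sorts of $\Sigma$. It has
\emph{guessed} predicates, including an order $\prec$ on the disjoint union
of the sorts of $\Sigma$, and \emph{derived} predicates. It has finitely
many rules
\[
F_1(\bar t_1),\dots,F_r(\bar t_r),L_1,\dots,L_k\ \Rightarrow\ H .
\]
Here $H$ is $\bot$ or $F(\bar t)$, the predicates $F_i,F$ are derived, and
their arguments are built from variables and constructors. Each $L_j$ is an
equation $f(\bar x)=y$ with $f\in\Sigma$, or a literal on variables whose
predicate is not derived. Every variable of a data sort occurs in some
$\bar t_i$.

A \emph{guess} over a partial $\Sigma$-structure $A$ interprets the guessed
predicates on $A$ and on the constructor terms over $A$, with $\prec$ a
strict total order. It is \emph{accepted} if the rules do not derive $\bot$.
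\end{definition}

\begin{lemma}[From programs to presentations]\label{lem:prog}
Assume that a program satisfies:
\begin{description}
\item[\textsf{Sound}] every $\T$-satisfiable input is satisfiable in a total
  $\Sigma$-structure that has an accepted guess;
\item[\textsf{Complete}] every finite partial $\Sigma$-structure with an
  accepted guess embeds in a model of $\T$;
\item[\textsf{Bound}] every guess over at most $n$ elements derives at most
  $h(n)$ facts.
\end{description}
Then $\T$ has a presentation of cost $n+O(h(n))$, whose runs never add an
element or an entry of $\Sigma$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:prog}.\qed\end{proof}

A program cannot tell that it has seen the whole input. It can, however,
run a given reasoner on every part of the input.

\begin{theorem}[Expressive power of triggers]\label{th:univ}
A theory over a finite signature has a presentation if and only if its
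ground problem is decidable. If that problem is in NP, there is a
presentation of cost $2^n n^{O(1)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:prog}.\qed\end{proof}

\section{Linear rational arithmetic}\label{sec:lra}

By linear rational arithmetic we mean the theory of $(\QQ,+,<)$. Linear
constraints with rational coefficients translate into this signature in
polynomial size. One uses eigenvariables $0,1$ with $0+0=0$ and $0<1$, and
multiplies by constants through repeated doubling.

Guessing a rational solution does not give a presentation of polynomial
cost. Any instance triggered by part of the input stays triggered when the
input grows, whereas the solution may need more and more digits. We
therefore look for labels of about $m^2$ bits that can be assigned to
\emph{all} of $\QQ$ and that certify every part with $m$ elements.

\begin{definition}[Certificates]
Let $m\geq1$ and $B=2^{(m+2)^2}$. Let $A$ be a partial $\{+,<\}$-structure
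in which $<$ is a strict total order. A \emph{gap} is a pair $(u,v)$ with
$u<v$. An \emph{$m$-certificate} consists of a total pre-order
$\sqsubseteq$ on gaps and, for each gap $(u,v)$, a map
$\lambda=\lambda_{uv}:A\to\ZZ/B^2\ZZ$ such that
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\textsf{C1}&\lambda(c)-\lambda(a)-\lambda(b)\in\{0,1\}
  &\mbox{for every entry }a+b=c,\\
\textsf{C2}&\lambda(v)-\lambda(u)=B,\\
\textsf{C3}&\lambda(b)-\lambda(a)\in\{0,\dots,B\}
  &\mbox{for every gap }(a,b)\sqsubseteq(u,v).
\end{array}
\]
\end{definition}

\begin{lemma}[Soundness and completeness of certificates]\label{lem:cert}
The structure $\QQ$ has an $m$-certificate for every $m$. A partial
structure with at most $m$ elements and an $m$-certificate embeds in $\QQ$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lra}.\qed\end{proof}

It remains to count the elements along $\prec$, and to guess and check an
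$m$-certificate for every number $m$ that is reached.

\begin{theorem}[Polynomial cost for linear rational arithmetic]\label{th:lra}
Linear rational arithmetic, with or without finitely many uninterpreted
function and predicate symbols, has a presentation of polynomial cost. Its
runs create no arithmetic term.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lra}.\qed\end{proof}

\section{Separating background reasoners from triggers}\label{sec:sep}

We now return to the theory $\TD$ of Example~\ref{ex:dist}. We also consider
an engine with a built-in reasoner for exclusive-or. Call a partial
structure \emph{admissible} if its vectors, with their entries for $0$ and
$+$, embed in a vector space over $\FF$. A \emph{presentation modulo $\TX$}
is defined like a presentation, except that all states must be admissible.
Lemma~\ref{lem:cl} holds for these when $\B$ is admissible.

\begin{theorem}[Separation]\label{th:sep}
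The ground problem of $\TD$ is decidable in polynomial time. No presentation
of $\TD$, whether plain or modulo $\TX$, has polynomially bounded final cost.
\end{theorem}

In the rest of this section we set up the proof of the lower bound. We take
an unsatisfiable input and give its small parts compatible interpretations
in a model. We then show that a term either depends on few unknowns, or can
be made to take too many values. At polynomial cost, instantiation thus
stays within the small parts and never finds the contradiction.

\subsection{An Unsatisfiable Input and its Views}

Fix $K\geq1$, and let $t=K+2$ and $d=2^{2K}-1$. The input $G_K$ consists of
\[
\begin{array}{c}
o_l\cdot a_{l-1,i}=a_{l,i}\qquad(1\leq l\leq d,\ 1\leq i\leq t),\\[3pt]
a_{0,1}+\dots+a_{0,t}=0,\qquad a_{d,1}+\dots+a_{d,t}\neq0 .
\end{array}
\]
We say that $a_{l,i}$ is in \emph{row} $l$ and \emph{column} $i$. The input
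is unsatisfiable because, by induction, every row sums to $0$. We fix the
value of row $0$ once and for all: it is the standard basis of $\FF^{t-1}$,
followed by the sum of that basis. The other unknowns are called
\emph{names}.

\begin{definition}[Arrays, chains, views]
An \emph{array} consists of dimensions $N_0,\dots,N_d$ with $N_0=t-1$ and
$N_d=1$, an $N_l\times N_{l-1}$ matrix over $\FF$ for each $o_l$, and a
vector of $\FF^{N_l}$ for each name $a_{l,i}$.

The \emph{product} of two arrays concatenates their vectors in rows
$1,\dots,d-1$ and adds their vectors in row $d$. It stacks the two matrices
$o_1$, puts the two matrices $o_d$ side by side, and forms block-diagonal
matrices for the other operators.

A \emph{chain} is an array that satisfies all equations
$o_l\cdot a_{l-1,i}=a_{l,i}$. It is \emph{generic} if each row $l<d$ has rank
$t-1$. Two arrays \emph{agree} on a set of names if they have the same
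dimensions and give those names the same values.

A \emph{view} is a set $S$ of at most $K$ names. The \emph{restriction} $w_S$
of an array $w$ keeps its dimensions and the values of the names in $S$.
\end{definition}

The chains form a monoid $V$, and their restrictions to $S$ form a quotient
monoid $V_S$. The generic chains form a two-sided ideal of $V$. We use the
following fact repeatedly:
\begin{itemize}
\item[$(*)$] if two rows sum to $0$ and the first has rank $t-1$, then some
  matrix maps the first to the second.
\end{itemize}
Let $M$ be the model of $\TD$ whose vectors and operators are the infinite
sequences and matrices over $\FF$ with finite support. Padding with zeros,
we regard the values of names as elements of $M$.

We need some standard facts on ultrafilters~\cite[Chapters~1--4]{HS}. Write
$\aall p x\,P(x)$ for $\{x\mid P(x)\}\in p$. The ultrafilters on a monoid $V$
form a compact Hausdorff space $\beta V$, with the associative product
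\[
X\in pp'\quad\Longleftrightarrow\quad\aall p x\ \aall{p'}y\ \ xy\in X,
\]
which is continuous in $p$. Maps act continuously on ultrafilters by taking
images, and this preserves homomorphisms and surjections. Every non-empty
closed subsemigroup of $\beta V$ contains an idempotent. Finally, there is an
idempotent $q$ such that $\Gamma=q\,(\beta V)\,q$ is a group with identity
$q$.

We fix such a $q$ for the monoid of chains. It contains the set of generic
chains, since $q=(qwq)(qwq)^{-1}$ for a generic $w$. For every view $S$, the
set $\Gamma_S=q_S\,(\beta V_S)\,q_S$ is the image of $\Gamma$, so it is a
group too. Inverses in these groups let us cancel the places where an
equation of $G_K$ fails:

\begin{lemma}[Compatible local solutions]\label{lem:fake}
There are $g_S\in\Gamma_S$, one for each view $S$, such that $g_S$ restricts
to $g_{S'}$ whenever $S'\subseteq S$. Moreover, if $a_{d,i}\in S$, then
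$g_S$-almost all elements give $a_{d,i}$ the value $1$ if $i=1$, and $0$
otherwise.
\end{lemma}
\begin{proof}See Appendix~\ref{app:fake}.\qed\end{proof}

We also need to pass from one chain to another by small changes.

\begin{lemma}[Paths]\label{lem:path}
For every view $Z$ there are sets of names $\Delta_1,\dots,\Delta_r$, each
disjoint from $Z$ and of size at most $2|Z|+4$, with the following property.
If chains $w,w'$ agree on $Z$ and $u$ is generic, then there are chains
$wu=w^0,w^1,\dots,w^r=w'u$ such that $w^{k-1}$ and $w^k$ agree outside
$\Delta_k$ for each $k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:fake}.\qed\end{proof}

\subsection{Features and Boxes}

A term created by the engine will be interpreted by a function of a
restricted chain $m$, placed between two unrestricted chains $x$ and $y$.

\begin{definition}[Features]
A \emph{feature} on a view $S$ is a function $\varphi$ on
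$V\times V_S\times V$. \emph{Almost everywhere} means
$\aall q x\,\aall{g_S}m\,\aall q y$. The feature is \emph{stable} if
\[
\begin{array}{l@{\qquad}l@{\quad}l}
\textsf{Left}&\aall q x\,\aall q w\,\aall{g_S}m\,\aall q y
  &\varphi(xw,m,y)=\varphi(x,w_Sm,y),\\
\textsf{Right}&\aall q x\,\aall{g_S}m\,\aall q w\,\aall q y
  &\varphi(x,m,wy)=\varphi(x,mw_S,y).
\end{array}
\]
A feature on $S$ is also a feature on every larger view, by restricting $m$.
Features on $S$ and $Z$ are \emph{equivalent} if $S\cup Z$ is a view on which
they are equal almost everywhere. A feature is \emph{supported on $Z$} if it
is equivalent to a feature on $Z$.
\end{definition}

By Lemma~\ref{lem:fake}, enlarging a view does not change what holds almost
everywhere. Since $qq=q$ and $q_Sg_S=g_Sq_S=g_S$, each of the four triples in
\textsf{Left} and \textsf{Right} is distributed like $(x,m,y)$. Hence
stability is preserved by equivalence, and by applying a function to stable
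features.

\begin{definition}[Boxes]
An \emph{$s$-box of width $n$} is an ultrafilter $b$ on families of chains
$(x^\alpha)_{\alpha\in\{1,\dots,n\}^s}$ such that
\begin{itemize}
\item the image of $b$ under each projection $x^\alpha$ is $q$;
\item in $b$-almost all families, the dimensions do not depend on $\alpha$,
  and the value of each name depends on at most one coordinate of $\alpha$.
\end{itemize}
A feature $\varphi$ on $S$ is \emph{injective on $b$} if
$\aall b(x^\alpha)\,\aall{g_S}m\,\aall q y$ the $n^s$ values
$\varphi(x^\alpha,m,y)$ are distinct.
\end{definition}

Let $z_0=0$ and $z_{k+1}=3z_k+4$. These numbers do not depend on $K$.

\begin{lemma}[Small support or many values]\label{lem:key}
Let $\varphi$ be a stable feature on $S$, with $|S|+z_s\leq K$. Then
$\varphi$ is supported on at most $z_s$ names, or, for every $n$, it is
injective on some $s$-box of width $n$.
\end{lemma}
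\begin{proof}See Appendix~\ref{app:key}.\qed\end{proof}

An equation $o_l\cdot a_{l-1,i}=a_{l,i}$ has at most $n^3$ instances on a box
of width $n$. If the final cost is $O(n^c)$ and $s>3c$, this rules out the
second alternative for the terms that the engine creates.
Appendix~\ref{app:sep} gives this argument in full and completes the proof of
Theorem~\ref{th:sep}.

\section{Related Works and Further Work}\label{sec:related}

Soundness, completeness and termination of axioms with triggers were defined
by Dross et al.~\cite{DCKP12,DCKP16}, and Moskal~\cite{Moskal} described
triggers as a programming language. Ge, Garcia and Summers~\cite{GGS} give an
operational model for termination proofs. Sufficient conditions for
completeness come from saturation under resolution~\cite{LM} and from
locality~\cite{Ganzinger,Sofronie,IJS}, which Bansal et al.~\cite{BRKBW}
implement by E-matching. These works analyse given axioms. Our results
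concern the best axioms that a theory can have.

Theorem~\ref{th:univ} is in the tradition of finite axiomatisability with
auxiliary symbols~\cite{CV}. Its closest precedent is the theorem of Bourgaux
et al.~\cite{BCKRT} that terminating existential rules express all decidable
homomorphism-closed queries. We take from that work, which builds
on~\cite{RT}, the idea of guessing an order and running a machine on every
increasing list. Theorem~\ref{th:lra} avoids this exponential enumeration
for arithmetic. Its certificates are rounded homomorphisms to the circle,
and their correctness comes from linear programming duality. They may be
contrasted with the theorem of Scott and Suppes~\cite{SS} that the comparison
of differences, our relation $\sqsubseteq$, has no finite universal
axiomatisation on its own.

Theorem~\ref{th:sep} uses minimal idempotents much as they are used in the
Ramsey theory of words~\cite{BBH,HS}. The group word behind
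Lemma~\ref{lem:fake} is a non-commutative analogue of the designs with which
Buss and Pitassi~\cite{BP} bound the Nullstellensatz degree of the induction
principle. Their bound concerns one proof system. Here the auxiliary symbols
and axioms are arbitrary, and terms may be nested to any depth; this is what
Lemma~\ref{lem:key} deals with. The separation gives a reason, independent of
implementation, to keep the abstract interface of~\cite{RFGMN} for background
reasoners.

Our results have limits. The presentations of Theorems~\ref{th:univ}
and~\ref{th:lra} leave much work to case splitting, and we do not propose them
for practical use. The lower bound is superpolynomial, and we have not shown
it to be exponential. It is a worst case over case splits, including splits
on equalities between known terms. We have not proved it for an engine that
merges two terms only when forced to. Finally, we do not know whether linear
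\emph{integer} arithmetic has a presentation of polynomial cost.

\appendix

\section{Full Proofs}\label{app}

\subsection{Programs and Expressive Power}\label{app:prog}

\begin{proof}[of Lemma~\ref{lem:prog}]
Give each derived predicate $F$ a \emph{marker} $\hat F$, a function symbol
with the same arguments and with values in a new sort. Take the following
axioms.
\begin{enumerate}
\item Axioms with empty triggers saying that $\prec$ is a strict total order.
\item For constructors $\kappa,\kappa'$ of the same sort, the axiom
  $\forall\bar x\bar y\,[\kappa(\bar x)=\kappa'(\bar y)]\,C$, where $C$ is
  $\bar x=\bar y$ if $\kappa=\kappa'$, and $\bot$ otherwise.
\item One axiom for each rule. Its trigger consists of the premisses and the
  terms $\hat F_i(\bar t_i)$. Its body is $\bot$ if $H=\bot$, and
  $F(\bar t)\wedge\hat F(\bar t)=\hat F(\bar t)$ if $H=F(\bar t)$.
\end{enumerate}
Consider a run. Only constructors and markers are demanded, so its
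$\Sigma$-part $A$ never changes. By (1), $\prec$ is a strict total order on
$A$. By (2), every new constructor entry has a new value, so the data
elements can be identified with constructor terms over $A$.

Fix a state and extend its guessed predicates arbitrarily to a guess. By
induction along the run, every marker entry marks a derivable fact, and every
data element is a subterm of a derivable fact. When a fact is first derived,
it has boundedly many data subterms that do not occur in its premisses. So
the state has $n+O(h(n))$ elements. Every step adds an entry, hence no run is
infinite.

If the state is saturated, induction on derivations shows that every
derivable fact is marked and true in it. By consistency, $\bot$ is not
derivable. By \textsf{Complete}, the input is $\T$-satisfiable.

Conversely, take a total structure and an accepted guess given by
\textsf{Sound}. Add all constructor terms, interpret the derived predicates by
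the derivable facts, and give all markers one common value. The result is
saturated. By Lemma~\ref{lem:cl}, some run from the input ends in a saturated
state.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:univ}]
Given a presentation, the runs from an input form, up to isomorphism, a
computable finitely branching forest with finitely many roots and no infinite
branch. It is finite, so the ground problem is decidable.

Conversely, take a machine that accepts the satisfiable inputs and halts on
all computation paths. Our program guesses a predicate $R_f$ for each function
symbol $f\in\Sigma$, and has the rules
\[
\begin{array}{c}
f(\bar x)=y,\ \neg R_f(\bar x,y)\Rightarrow\bot\qquad\quad
\Rightarrow\mathsf{List}(\mathsf{nil})\qquad\quad
\Rightarrow\mathsf{List}(x::\mathsf{nil})\\[3pt]
\mathsf{List}(y::\ell),\ x\prec y\Rightarrow\mathsf{List}(x::y::\ell),
\end{array}
\]
with one list constructor per sort. Over $n$ elements it derives $2^n$ lists.

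For a list $\ell$, let $G_\ell$ be the following input. It has one
eigenvariable per member of $\ell$, says that these are distinct, records the
truth values of the predicates of $\Sigma$ on them, and contains
$f(\bar a)=b$ whenever $R_f(\bar a,b)$. A machine with finitely many pointers
into $\ell$ writes down $G_\ell$ in polynomial time, and then runs the given
machine on it.

Represent each configuration by a fact whose arguments are $\ell$, the
pointers (suffixes of $\ell$), and two stacks for the tape. Each transition is
a rule. A binary non-deterministic choice is resolved by a guessed predicate
on the variables of the rule. Rejection derives $\bot$. Under any guess each
list has one finite computation. This gives \textsf{Bound}, with
$h(n)=2^nn^{O(1)}$ for an NP machine.

If a guess over a finite $A$ is accepted, then $G_\ell$ is satisfiable for the
list of all elements. Every entry of $A$ occurs in $G_\ell$, which gives
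\textsf{Complete}. In a model of $\T$, choose any total order, let $R_f$ be the
graph of $f$, and choose an accepting computation for each list. This gives
\textsf{Sound}, and Lemma~\ref{lem:prog} applies.\qed
\end{proof}

\subsection{Linear Rational Arithmetic}\label{app:lra}

\begin{proof}[of Lemma~\ref{lem:cert}]
In $\QQ$, order gaps by their length and put
\[
\lambda_{uv}(a)=\lfloor Ba/(v-u)\rfloor\bmod B^2 .
\]
Conditions \textsf{C1}--\textsf{C3} follow because the floor function is
monotone, commutes with adding an integer, and satisfies
$\lfloor r+r'\rfloor-\lfloor r\rfloor-\lfloor r'\rfloor\in\{0,1\}$.

Now let $A$ have at most $m$ elements and an $m$-certificate. Take unknowns
$X_a$ for $a\in A$. An entry $h$ of the form $a+b=c$ gives the linear form
$\ell_h=X_c-X_a-X_b$, and a gap $e=(a,b)$ gives $p_e=X_b-X_a$. An embedding is
a rational solution of the system $\ell_h=0$, $p_e>0$.

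Suppose there is none. By Motzkin's transposition
theorem~\cite[Sect.~7.8]{Schrijver}, there are rationals $\mu_e\geq0$ and
$\nu_h$ such that $\sum\mu_e=1$ and
\begin{equation}\label{eq:motzkin}
\textstyle\sum_e\mu_ep_e+\sum_h\nu_h\ell_h=0
\end{equation}
identically. Write each $\nu_h$ as a difference of two non-negative unknowns.
We have at most $m+1$ linear equations in non-negative unknowns, with integer
coefficients of absolute value at most $2$. A basic solution has at most $m+1$
non-zero coordinates. By Cramer's rule, these scale to integers bounded by
$(m+1)!\,2^{m+1}$. So~(\ref{eq:motzkin}) has an integer solution with
$\mu\geq0$, $\mu\neq0$ and
\[
\textstyle H:=\sum\mu_e+\sum|\nu_h|\ \leq\ (m+2)!\,2^{m+1}
\ \leq\ 2^{(m+1)(m+4)/2}\ <\ B .
\]
Let $(u,v)$ be a $\sqsubseteq$-greatest gap $e$ with $\mu_e>0$. Substitute
$\lambda_{uv}(a)$ for each $X_a$ in~(\ref{eq:motzkin}). By
\textsf{C1}--\textsf{C3},
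\[
\textstyle\sum_{\mu_e>0}\mu_er_e+\sum_h\nu_h\varepsilon_h\equiv0\pmod{B^2},
\]
where $0\leq r_e\leq B$, $r_{(u,v)}=B$ and $\varepsilon_h\in\{0,1\}$. The
left-hand side is at least $B-H>0$ and at most $HB<B^2$, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lra}]
Use a data sort of numerals, with constructors $\mathsf z$ and $\mathsf s$,
and the rules
\[
\Rightarrow\mathsf{Count}(x,\mathsf s(\mathsf z))\qquad\qquad
\mathsf{Count}(x,m),\ x\prec y\Rightarrow\mathsf{Count}(y,\mathsf s(m)).
\]
Over $n$ elements, the numerals reached are $1,\dots,n$. Guess a predicate
$\sqsubseteq$, and derive $\bot$ if $<$ is not a strict total order or
$\sqsubseteq$ is not a total pre-order on gaps. Guess also a predicate
$\mathsf{Bit}(m,u,v,a,j)$. Its values for $j<2(m+2)^2$ are read as the digits
of $\lambda_{uv}(a)$ in the $m$-th certificate.

Each instance of \textsf{C1}--\textsf{C3} involves at most five elements. For
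every numeral $m$ reached and every such instance, a rule starts a machine,
encoded as in the proof of Theorem~\ref{th:univ}. The machine enumerates the
numerals $j$, reads the digits, and derives $\bot$ if the condition fails. It
runs in time polynomial in $m$, so \textsf{Bound} holds with a polynomial.

An accepted guess over $n\geq1$ elements contains an $n$-certificate. By
Lemma~\ref{lem:cert}, the arithmetic part of the structure embeds in $\QQ$,
and the uninterpreted symbols can then be extended to all of $\QQ$. This gives
\textsf{Complete}. A satisfiable input is satisfiable in an expansion of
$\QQ$, since its arithmetic diagram is an existential sentence. There the
certificates of Lemma~\ref{lem:cert}, which all use the same pre-order, form
an accepted guess. This gives \textsf{Sound}.\qed
\end{proof}

\subsection{Local Solutions and Paths}\label{app:fake}

\begin{proof}[of Lemma~\ref{lem:fake}]
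\emph{A group word.} Consider bit strings with positions $0,\dots,2^k-1$. For
a set $J$ of positions, an \emph{ascent on $J$} is a pair of consecutive
positions, both in $J$, that carry $0$ and then $1$. Restricting strings to
$J$ induces a homomorphism $\omega\mapsto\omega|_J$ of free groups. We
construct an element $\omega_k$ of the free group on strings such that
\begin{itemize}
\item its letters begin with $0$ and end with $1$, and its exponents sum to
  $1$;
\item if $|J|\leq k$, no letter of the reduced word $\omega_k|_J$ has an ascent
  on $J$.
\end{itemize}
Let $\omega_1$ be the single letter $01$. For group words $\omega,\omega'$,
define $\omega\otimes\omega'$ by substituting, for each letter $Y$ of
$\omega$, the word obtained from $\omega'$ by prefixing $Y$ to all its
letters. This operation commutes with restriction. With $L=2^k$, put
\[
\omega_{k+1}=(\omega_k\otimes1^L)\,(\omega_k\otimes\omega_k)^{-1}\,
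(0^L\otimes\omega_k).
\]
The first property is clear. Let $|J|\leq k+1$. If $J$ lies in the left half,
the first two factors have the same restriction, because exponents sum to $1$.
They cancel, and leave a string of zeros. If $J$ lies in the right half, the
last two factors cancel, and leave a string of ones. Otherwise $J$ has at most
$k$ positions in each half. Then, by induction, each restricted factor is a
word in letters with no ascent inside either half. There is no ascent between
the halves either, since the two middle bits are $11$, $10$ or $00$.

\emph{From strings to arrays.} Let $\omega=\omega_{2K}$, whose strings have
positions $0,\dots,d$. Let $w_0$ be the generic chain in which $o_l$ is the
identity of $\FF^{t-1}$ for $l<d$, and $o_d=0$. For a letter $Y$ of $\omega$,
let $w_Y$ be the array with $N_1=\dots=N_{d-1}=1$ and
\[
o_1=0,\qquad o_l=Y_l\ \ (l\geq2),\qquad a_{l,1}=Y_l,\qquad
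a_{l,i}=0\ \ (i\neq1).
\]
For a view $S$, let $J(S)$ contain $l$ for each $a_{l,i}\in S$, and both $l-1$
and $l$ for each $o_l\in S$. Then $|J(S)|\leq2K$, and $(w_0w_Y)_S$ depends
only on $Y|_{J(S)}$.

We claim that $(w_0w_Y)_S\in V_S$ if $Y$ has no ascent on $J(S)$. Choose a
column $i^*\neq1$ that does not occur in $S$, and change $a_{l,i^*}$ to $Y_l$
in $w_Y$ for all $l\geq1$. All rows now sum to $0$. For $o_l\in S$ the
equations hold, since $Y_lY_{l-1}=Y_l$; when $l=1$ we have $Y_0=0$, and hence
$Y_1=0$. In the product with $w_0$, each row $l<d$ has rank $t-1$. By $(*)$,
the operators outside $S$ can be changed so as to obtain a chain. This proves
the claim.

\emph{The ultrafilters.} Define $g_S$ by evaluating the reduced word
$\omega|_{J(S)}$ in the group $\Gamma_S$, sending the letter $Y|_{J(S)}$ to
$q_S\,(w_0w_Y)_S\,q_S$. Let $S'\subseteq S$. Restriction is a homomorphism
$\Gamma_S\to\Gamma_{S'}$, and restricting the letters of $\omega|_{J(S)}$
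gives a word that reduces to $\omega|_{J(S')}$. So $g_S$ restricts to
$g_{S'}$.

Finally, the value of $a_{d,i}$ is a homomorphism $V_S\to\FF$, and it extends
to $\beta V_S$. It maps the idempotent $q_S$ to $0$. It maps each letter to $1$
if $i=1$, and to $0$ otherwise. The same is true of $g_S$, because the
exponents sum to $1$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:path}]
Choose a column $i^*$ that does not occur in $Z$. Split the rows $0,\dots,d$
into maximal intervals $[p,p']$ such that $o_{p+1},\dots,o_{p'}\in Z$. Each has
at most $|Z|+1$ rows. The chains $wu$ and $w'u$ have the same vectors in the
interval that contains $0$.

For each other interval $[p,p']$ and each column $i\neq i^*$, perform one step.
For $p\leq l\leq p'$, give $a_{l,i}$ its value in $w'u$, and adjust $a_{l,i^*}$
so that row $l$ sums to $0$. Inside the interval, the equations hold in column
$i$ because they hold in $w'u$, and in column $i^*$ by linearity. Each row
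$l<d$ keeps rank $t-1$, because its coordinates coming from $u$ do not change.
By $(*)$, we can change $o_p$, and $o_{p'+1}$ if $p'<d$, to obtain a chain
again. This step touches at most $2(|Z|+1)+2$ names. Those in $Z$ keep their
values, and the others form the set $\Delta_k$ of the step.

After these steps all vectors are those of $w'u$. Give the operators outside
$Z$ their values in $w'u$, one at a time. The sets $\Delta_k$ depend only on
$Z$.\qed
\end{proof}

\subsection{Small Support or Many Values}\label{app:key}

Fix a stable feature $\varphi$ on $S$ and any linear order on its values. For a
chain $x$, let $F(x)$ be the class of the function
$(m,y)\mapsto\varphi(x,m,y)$ modulo equality $\aall{g_S}m\,\aall q y$. These
classes are linearly ordered, and comparisons between them do not change when
$S$ is enlarged.

The \emph{marginals} of an ultrafilter on tuples are its images under the
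projections. Tuples are multiplied componentwise, and an ultrafilter on chains
is identified with its image on constant tuples. A \emph{move} is an
ultrafilter $v$ on $V\times V$ whose two marginals are $q$. It is \emph{within
$\Delta$} if $v$-almost all pairs agree outside $\Delta$. It is
\emph{increasing} if
\[
\aall q x\ \aall v(w,w')\ \aall q u\quad F(xwu)<F(xw'u).
\]

\begin{lemma}[Finding a move]\label{lem:move}
If $Z\subseteq S$ and $\varphi$ is not supported on $Z$, there is an increasing
move $v=vq$ such that $v$-almost all pairs agree on $Z$.
\end{lemma}
\begin{proof}
For a chain $x$, define an equivalence on $V_S$ by letting $m\approx_xm'$ if
$\aall q y\ \varphi(x,m,y)=\varphi(x,m',y)$. Call $x$ \emph{rigid} if there is
$P_x\in g_S$ in which any two elements with the same restriction to $Z$ are
$\approx_x$-equivalent.

Suppose that $q$-almost all $x$ are rigid. Define
$\psi(x,m_0,y)=\varphi(x,m,y)$, where $m\in P_x$ is chosen, independently of
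$y$, with restriction $m_0$. Where there is no such $m$, define $\psi$
arbitrarily. Then $\psi$ is a feature on $Z$ equivalent to $\varphi$, a
contradiction. So the set $X$ of non-rigid chains is in $q$.

Let $P\in g_S$ and $x_1,\dots,x_k\in X$, with $k\geq1$. We claim that some
$m,m'\in P$ agree on $Z$ and satisfy $m\not\approx_{x_j}m'$ for all $j$.
Otherwise, choose a representative in $P$ for each restriction to $Z$ that
occurs in $P$. Every $m\in P$ is then $\approx_{x_j}$-equivalent to its
representative for some $j$. One $j$ works on a set in $g_S$, and so $x_j$ is
rigid, a contradiction.

The claim is a finite intersection property. It yields an ultrafilter $v'$ on
pairs that agree on $Z$, with both marginals $g_S$, such that
\begin{equation}\label{eq:sepa}
\aall q x\ \aall{v'}(m,m')\ \aall q y\quad\varphi(x,m,y)\neq\varphi(x,m',y).
\end{equation}
By \textsf{Left} and \textsf{Right}, we have
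$\varphi(x,w_Sm\,u_S,y)=\varphi(xw,m,uy)$ for almost all $x,w,m,u,y$, taken in
that order. Since $qq=q$, statement~(\ref{eq:sepa}) also holds with $q_Sv'q_S$
in place of $v'$.

Choose a map $\sigma:V_S\to V$ with $\sigma(m)_S=m$, and apply it to pairs
componentwise. Put
\[
h=q\,\sigma(g_S)\,q\in\Gamma,\qquad v=q\,\sigma(v')\,q\,h^{-1}.
\]
Then $v=vq$ is a move, and $v$-almost all pairs agree on $Z$. As $h_S=g_S$, we
have $v_S\,g_S=q_Sv'q_S$. Therefore
\[
\aall q x\ \aall v(w,w')\ \aall{g_S}m\ \aall q y\quad
\varphi(x,w_Sm,y)\neq\varphi(x,w'_Sm,y).
\]
By \textsf{Left}, this says $\aall q x\,\aall v(w,w')\ F(xw)\neq F(xw')$. Since
$v=vq$, either $v$ or its mirror image is increasing.\qed
\end{proof}

\begin{lemma}[Finding a small move]\label{lem:small}
If $Z\subseteq S$ and $\varphi$ is not supported on $Z$, there is an increasing
move within a set of at most $2|Z|+4$ names that is disjoint from $Z$.
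\end{lemma}
\begin{proof}
Take $v$ from Lemma~\ref{lem:move} and $\Delta_1,\dots,\Delta_r$ from
Lemma~\ref{lem:path}. Let
\[
\begin{array}{l}
X_1=\{x\mid\aall v(w,w')\ \aall q u\ \ F(xwu)<F(xw'u)\},\\[2pt]
X_0=\{x\in X_1\mid\aall q w\ \ xw\in X_1\}.
\end{array}
\]
Since $X_1\in q$ and $qq=q$, we have $X_0\in q$, and $\aall q w\ xw\in X_0$ for
every $x\in X_0$.

Let $\mathcal P$ be the monoid of tuples of chains $\bar w=(w^0,\dots,w^r)$ in
which $w^{k-1}$ and $w^k$ agree outside $\Delta_k$ for each $k$. Let
$\mathcal S$ be the set of all $p\in\beta\mathcal P$ such that $p=pq$, the first
and last marginals of $p$ are $q$, and
\begin{equation}\label{eq:incr}
\mbox{for every }x\in X_0,\qquad
\aall p\bar w\ \aall q u\quad F(xw^0u)<F(xw^ru).
\end{equation}

The set $\mathcal S$ is closed. It is non-empty for the following reason. As
$v=vq$, almost all its pairs have the form $(wu,w'u)$, with $u$ generic and
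$w,w'$ agreeing on $Z$. Lemma~\ref{lem:path} lets us choose a tuple in
$\mathcal P$ with each such pair as its ends. The image of $v$ under this
choice, multiplied on the right by $q$, is in $\mathcal S$.

The set $\mathcal S$ is also a semigroup. Indeed, let $p,p'\in\mathcal S$ and
$x\in X_0$. Then
\[
\aall p\bar w\ \aall{p'}\bar y\ \aall q u\quad
F(xw^0y^0u)<F(xw^ry^0u)<F(xw^ry^ru).
\]
The first inequality is~(\ref{eq:incr}) for $p$, since $y^0u$ is distributed as
$q$. The second is~(\ref{eq:incr}) for $p'$, since $xw^r\in X_0$ for almost all
$\bar w$.

Hence $\mathcal S$ contains an idempotent $e$. Each marginal $e_k$ of $e$ is an
idempotent with $e_kq=e_k$. So $qe_k$ is an idempotent of the group $\Gamma$,
that is, $qe_k=q$. Thus \emph{all} marginals of $qe$ are $q$.
By~(\ref{eq:incr}),
\[
\aall q x\ \aall{qe}\bar w\ \aall q u\quad F(xw^0u)<F(xw^ru).
\]
For some $k$, the same statement holds with $w^{k-1},w^k$ in place of
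$w^0,w^r$. The image of $qe$ on these two coordinates is an increasing move
within $\Delta_k$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:key}]
Suppose that $\varphi$ is not supported on any set of at most $z_s$ names. Start
with $Z_0=\emptyset$. Given $Z_k$ of size at most $z_k$, with $k<s$, apply
Lemma~\ref{lem:small} on the view $S\cup Z_k$. We obtain an increasing move
$v_{k+1}$ within a set $\Theta_{k+1}$ disjoint from $Z_k$, and
$Z_{k+1}=Z_k\cup\Theta_{k+1}$ has size at most $z_{k+1}$. The sets
$\Theta_1,\dots,\Theta_s$ are pairwise disjoint.

Let $N>n^{2s}$. Choose successively a chain $x$ according to $q$, then, for
$k=1,\dots,s$ and $j=1,\dots,N$, a pair $(w_{kj},w'_{kj})$ according to $v_k$,
and finally a chain $u$ according to $q$. These nested quantifiers define an
ultrafilter on the sequences of choices. For $\alpha\in\{1,\dots,N\}^s$, put
\[
x^\alpha=x\cdot\prod_{k=1}^s
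\big(w'_{k1}\cdots w'_{k\alpha_k}\,w_{k,\alpha_k+1}\cdots w_{kN}\big)\cdot u .
\]
Each $x^\alpha$ is distributed as $q$. A name in $\Theta_k$ depends only on
$\alpha_k$. The other names and the dimensions do not depend on $\alpha$. So we
have an $s$-box of width $N$. If $\alpha'$ is obtained from $\alpha$ by adding
$1$ to $\alpha_k$, the pair $(x^\alpha,x^{\alpha'})$ is distributed as $qv_kq$.
Hence, in almost all families, $\Phi(\alpha)=F(x^\alpha)$ is strictly
increasing in each coordinate.

Fix such a family. Choose maps $\rho_k:\{1,\dots,n\}\to\{1,\dots,N\}$, for
$k=1,\dots,s$, uniformly at random, and write
$\rho(\alpha)=(\rho_k(\alpha_k))_k$. Suppose $\alpha_k\neq\alpha'_k$, and fix
all random values except $\rho_k(\alpha_k)$. At most one of its $N$ values
gives $\Phi(\rho(\alpha))=\Phi(\rho(\alpha'))$. As $N>n^{2s}$, some $\rho$ makes
$\Phi\circ\rho$ injective. There are finitely many $\rho$, so one of them works
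for almost all families. Then $(x^{\rho(\alpha)})_\alpha$ defines an $s$-box of
width $n$ on which $\varphi$ is injective.\qed
\end{proof}

\subsection{Proof of the Separation}\label{app:sep}

\begin{proof}[of Theorem~\ref{th:sep}]
\emph{The polynomial-time reasoner.} Identify the operators that the input
equates, and reject if this violates a disequation between operators. Let $E$
be the $\FF$-space with one basis vector $[a]$ for each vector subterm $a$ of
the input. For each operator $o$, let $R_o\subseteq E\times E$ be spanned by
the pairs $([a],[o\cdot a])$ for the subterms $o\cdot a$. Let $N$ be the least
subspace of $E$ such that
\begin{itemize}
\item $N$ contains $[0]$ if $0$ occurs, $[a+b]+[a]+[b]$ for each subterm
  $a+b$, and $[a]+[b]$ for each input equation $a=b$;
\item if $(u,v)\in R_o$ and $u\in N$, then $v\in N$.
\end{itemize}
It is computed in at most $\dim E+1$ rounds of Gaussian elimination. Its
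elements vanish in every model of the equations. Conversely, each $R_o$ induces
a partial linear map on $E/N$, and extending these maps gives a model of the
equations. So the input is satisfiable if and only if $[a]+[b]\notin N$ for
each of its vector disequations $a\neq b$.

\emph{A saturated extension of $M$.} Suppose that $W$ is a presentation of
final cost $O(n^c)$, with $c$ a positive integer. We first treat plain
presentations. A finite substructure $I$ of $M$ is described by an input that
names its elements, says that they are distinct, and lists its entries. This
input is satisfiable, so $I$ is contained in a saturated state. Being saturated
is a first-order property of the relations and the graphs of the partial
functions. By compactness, $M$ is contained in a saturated partial structure
$\M$.

With the relations induced from $\M$, each finite $I\subseteq M$ is an initial
state. By Lemma~\ref{lem:cl},
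\begin{equation}\label{eq:growth}
\mbox{if $I\subseteq M$ has at most $n$ elements, then $\cl(I)$ has $O(n^c)$
elements.}
\end{equation}

\emph{A partial structure of features.} Choose $D\geq5$ that exceeds every arity
by at least $2$, and bounds the number of variables and subterms of each axiom.
Put $s=3c+1$, $z=z_s$ and $K=(D+2)z$.

The elements of $\Y$ are the equivalence classes of stable features, on views of
size at most $z$, with values in one sort of $\M$. An entry or a relation holds
in $\Y$ if it holds in $\M$ almost everywhere. Any $D+2$ such features live on a
common view. So equivalence is transitive on them, replacing one representative
at a time does not affect entries or relations, and the entries define partial
functions.

The structure $\Y$ is consistent. Indeed, a match that makes all terms of an
axiom known involves at most $D$ elements. Almost everywhere it is a match in
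$\M$, with the same truth values for the atoms, and so the body is true.

Assign to each name $\nu$ the feature on $S=\{\nu\}$ that gives the value of
$\nu$ in $x_S\,m\,y_S$. It is stable by associativity. Assign to row $0$ its
fixed values, as constant features. The equations $o_l\cdot a_{l-1,i}=a_{l,i}$
hold, because $V_S$ consists of restrictions of chains. Row $0$ sums to $0$. The
idempotent $q$ gives row $d$ the value $0$, so by Lemma~\ref{lem:fake} row $d$ is
equivalent to the constants $1,0,\dots,0$. Thus $\Y$ contains an initial state
for $G_K$.

\emph{Cheap items.} An \emph{item} is an element or an entry, given by features
on a view $S$. It is \emph{cheap} if there is a number $L$ such that the
following holds for every $n$ and every $s$-box $b$ of width $n$:
\begin{quote}
$\aall b(x^\alpha)\,\aall{g_S}m\,\aall q y$, there is a substructure
$I\subseteq M$ with at most $Ln^3$ elements such that, for all $\alpha$, the
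value of the item at $(x^\alpha,m,y)$ belongs to $\cl(I)$.
\end{quote}
Each $x^\alpha$ is distributed as $q$. So cheapness is unaffected by enlarging
the view, or by replacing a feature by an equivalent one within a common view.
A cheap feature cannot be injective on boxes of all widths, since
(\ref{eq:growth}) would then give $n^s=O(n^{3c})$.

The items of the initial state are cheap. Each is constant or involves at most
three names. It therefore takes at most $n^3$ values on a box, and these are
elements or entries of $M$.

\emph{Continuing the run.} Suppose that a run has reached a state inside $\Y$,
all of whose items are cheap, and that $f(\bar\varphi)$ is demanded. This demand
is witnessed by at most $D$ elements, at most $D$ entries between them, and the
literals of a trigger. They live on a view $S$ of size at most $Dz$. Since $\M$
is saturated, $\varphi=f(\bar\varphi)$ is defined almost everywhere. Extended
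arbitrarily, it is a stable feature on $S$.

Take an $s$-box of width $n$. For almost all $(x^\alpha),m,y$, let $I$ be the
union of the substructures that cheapness provides for the witnesses. It has at
most $Ln^3$ elements, for a number $L$ independent of the box and of $n$. For
each $\alpha$, the values of the witnesses belong to $\cl(I)$ and satisfy the
literals of the trigger. As $\cl(I)$ is saturated, it also contains the value of
the entry $f(\bar\varphi)=\varphi$. So this entry and $\varphi$ are cheap.

By Lemma~\ref{lem:key}, $\varphi$ is supported on at most $z$ names. It thus
represents an element of $\Y$, and the run continues inside $\Y$ with cheap items
only. No run is infinite, so this one ends in a saturated state. But $G_K$ is
unsatisfiable, which contradicts the definition of a presentation.

\emph{Presentations modulo $\TX$.} In the compactness argument, also require the
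vectors of $\M$ to embed in a vector space $U$ over $\FF$. This is possible
because the finite saturated states are now admissible. Then $\M$ is admissible
and~(\ref{eq:growth}) still holds.

It remains to see that $\Y$ is admissible. For distinct $u,v\in U$, choose a
linear form $\lambda_{uv}:U\to\FF$ that separates them. For distinct vectors
$\varphi,\psi$ of $\Y$, send each vector $\chi$ of $\Y$ to the value that
$\lambda_{\varphi\psi}(\chi)$ takes almost everywhere. Any five elements live on a
common view, so this map respects the entries for $0$ and $+$. It also separates
$\varphi$ from $\psi$. Together these maps embed the vectors of $\Y$ in a power of
$\FF$. The run above therefore consists of admissible states, and we reach the
same contradiction.\qed
\end{proof}

\end{document}
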